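# Sensing graphs for the local stabilization of generic spatial formations without a common frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the undirected sensing graphs on which single-integrator agents can stabilize a generic shape in three dimensions, locally and exponentially, while the shape performs a prescribed nonzero rigid motion. Each agent applies a smooth, time-invariant, memoryless law to the relative positions of its neighbors. The agents do not communicate, and their frames share only a handedness. If the angular velocity is nonzero, stabilization is possible exactly when the graph is connected and has minimum degree at least two. For a pure translation, the graph must also have at most four end blocks. For formations at rest we give a necessary and sufficient rank condition in every dimension $d\ge2$, assuming general position and minimum degree at least $d-1$. In particular, a closed daisy chain of $n$ agents can hold a generic spatial shape under any nonzero rigid motion, however slow, but not at rest if $n\ge7$. Whenever these conditions hold, every convergence rate is attainable. The gains are computed offline from the whole target.

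## 1. Introduction

Teams of robots often have to keep a shape with neither a shared compass nor a communication channel (Oh et al., 2015). Distance-based control does this with local exponential convergence (Krick et al., 2009), and it can also steer the shape by translations and rotations (Garcia de Marina et al., 2016). Its price is a rigid sensing graph, which has at least $2n-3$ links in the plane and $3n-6$ in space. Garcia de Marina, Jayawardhana and Cao (2017) showed that a daisy chain, closed by one link that sets the scale, is enough for a class of planar polygons. Their law multiplies relative positions by constant rotation matrices, and it is independent of the frame because planar rotations commute. In space only scalar matrices commute with all rotations, so that construction has no direct counterpart.

This paper asks which graphs suffice in space when every smooth, memoryless, time-invariant and frame-independent law is allowed. We study local exponential stability of a generic target shape, and we find that the answer depends on how the formation moves.

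| Motion in $\mathbb R^3$ | Necessary and sufficient condition |
|---|---|
| Nonzero angular velocity (Theorem 8) | Connected, with minimum degree at least two |
| Nonzero translation (Theorem 8) | The same, with at most four end blocks |
| Rest, assuming minimum degree at least two (Theorem 4) | Every set $U$ of agents sees at least $3\lvert U\rvert-6$ independent distances |

A moving formation therefore needs exactly $n$ links, and the closed daisy chain attains this number. For $n\ge7$ the measurements on that chain do not even determine the shape locally. It is the motion that supplies the missing information.

Several earlier results are close to this question. Complex weights stabilize planar shapes up to similarity on 2-rooted graphs (Lin et al., 2014), and real weights stabilize shapes up to affine maps on $(d+1)$-rooted graphs (Lin et al., 2016). Weak rigidity (Jing et al., 2018) describes when the distances and angles seen by the agents determine the shape. The associated law on non-rigid sensing graphs is stable provided that a suitable gain matrix exists. Theran et al. (2026) analyze directed distance-based laws on rigid graphs. Zhao et al. (2026) obtain almost global convergence on every planar tree by using internal states and communication. The nearest precedent for our use of motion is Garcia de Marina, Sun and Mou (2018). They show that distance mismatches can remove the flexibility of a planar formation, and they test stability by computing eigenvalues. To our knowledge, no characterization of the graphs that work in space, over all laws of the above kind, was available.

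The proof has two ingredients. Firstly, one agent can signal to all the others by making the whole team translate, which leaves the shape unchanged. This reduces a decentralized static feedback problem to ordinary pole placement. Signalling through the plant is a classical idea (Kobayashi et al., 1978), and so is the use of local feedback to make a system observable from one channel (Corfmat and Morse, 1976). Our rank tests are of the fixed-mode type (Wang and Davison, 1973; Anderson and Clements, 1981). The stabilizing controllers of that theory are dynamic or time-varying in general, whereas the translation symmetry lets us keep ours static. Secondly, in a moving formation the unseen rotations about adjacent links must stay in fixed ratios, and generically these ratios prevent any cycle from closing.

Section 2 states the problem. Section 3 develops the signalling argument and applies it to formations at rest. Section 4 treats moving formations in space and counts the links required. Examples follow in Section 5 and conclusions in Section 6.

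## 2. Notations and definitions

Consider $n\ge\max\{3,d\}$ agents with positions $p_i\in\mathbb R^d$, where $d\ge2$. They sense each other according to a simple undirected graph $\mathbb G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. The target is $p^*\in X=\mathbb R^{dn}$, and $z_{ij}=p_j^*-p_i^*$. Throughout, $p^*$ is in *general position*: any $d+1$ or fewer of its points are affinely independent. A statement holds for *generic* $p^*$ if it holds outside the zero set of a nonzero polynomial, which may depend on the graph and on the prescribed motion.

A *rigid field* is a map $q\mapsto\omega q+q_0$ whose *angular part* $\omega$ is skew-symmetric. The values of rigid fields at the target points form a subspace $T\subset X$ of dimension $D=d(d+1)/2$. We keep the same symbols for complexified spaces, and we extend dot and cross products bilinearly.

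The agents obey
$$\dot p_i=f_i(y_i),\qquad y_i=(p_j-p_i)_{j\in\mathcal N_i}. \tag{1}$$
We call $f_i$ a *local law* if it is smooth on a rotation-invariant neighborhood of the target value $y_i^*$ and
$$f_i(Ry)=Rf_i(y)\qquad\text{for all }R\in SO(d). \tag{2}$$
Condition (2) says that the agent may evaluate its law in any right-handed frame.

The prescribed motion is a rigid field $v(q)=\Omega q+v_0$, and we put $v_i=v(p_i^*)$. Let $\mathcal O$ be the set of rotated and translated copies of $p^*$. If $f_i(y_i^*)=v_i$ for all $i$, then $\mathcal O$ is invariant, and on it the team performs the prescribed motion relative to its own body.

**Definition.** The formation is *stabilizable* if there are local laws with $f_i(y_i^*)=v_i$, and constants $C_0,\gamma>0$, such that
$$\operatorname{dist}(p(t),\mathcal O)\le C_0e^{-\gamma t}\operatorname{dist}(p(0),\mathcal O),\qquad t\ge0,$$
whenever $p(0)$ is close enough to $\mathcal O$. It is stabilizable *at every rate* if such laws exist for each $\gamma>0$.

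A *block* of a connected graph is a maximal connected subgraph with no cut vertex of its own. An *end block* is a block that contains exactly one cut vertex of $\mathbb G$. We write $\beta$ for the number of end blocks, so $\beta=0$ for a cycle.

For $U\subseteq\mathcal V$, a *component* $C$ of $U$ is a connected component of the subgraph induced by $U$. Its set of outside neighbors is $\partial C$, and $\partial C$ is disjoint from $U$. We call $C$ *pendant* if $|\partial C|=1$, and we let $\beta_U$ be the number of pendant components. Suppose that $\mathbb G$ is connected and $\beta_U\ge2$. Then each pendant component is a component of $\mathbb G$ with a cut vertex removed, so it contains the non-cut vertices of an end block. Hence
$$\beta_U\le\max\{1,\beta\}. \tag{3}$$

## 3. Local frames, signalling and the formation at rest problem

In this section every agent has at least $d-1$ neighbors.

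### 3.1 Laws built on local rotation matrices

Let agent $i$ apply the Gram–Schmidt process to $d-1$ fixed entries of $y_i$ and complete the result to a frame $F_i(y_i)\in SO(d)$. Put $Q_i(y)=F_i(y)F_i(y_i^*)^\top$, so that $Q_i(Ry)=RQ_i(y)$ and $Q_i(y_i^*)=I$. For any gain $K_i\in\mathbb R^{d\times d|\mathcal N_i|}$,
$$f_i(y)=Q_i(y)\Big[v_i+K_i\big(Q_i(y)^\top y-y_i^*\big)\Big] \tag{4}$$
is a local law. Here $Q_i^\top$ acts on each entry of $y$.

For a displacement $x\in X$ of the target, let $\omega_i(x)$ be the derivative of $Q_i$ in the direction $x$. It is skew-symmetric. Define
$$s_i(x)=\big(x_j-x_i-\omega_i(x)z_{ij}\big)_{j\in\mathcal N_i}.$$
Then $s_i(x)=0$ if and only if $x$ agrees with a rigid field on $\mathcal N_i\cup\{i\}$. In that case the field is unique and has angular part $\omega_i(x)$. Finally, define
$$(Ax)_i=\omega_i(x)v_i-\Omega x_i,\qquad (Jx)_i=(Ax)_i+K_is_i(x). \tag{5}$$

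**Lemma 1.** *The maps $A$ and $J$ preserve $T$. The formation is stabilizable if and only if $J$ is Hurwitz on $X/T$ for some gains. If the spectrum of $J$ on $X/T$ lies in $\operatorname{Re}\lambda<-\gamma$, then the laws (4) achieve the rate $\gamma$.*

*Proof.* By (2), every local law satisfies $f_i(y)=Q_i(y)f_i(Q_i(y)^\top y)$. Its derivative at the target is therefore $\omega_i(x)v_i+K_is_i(x)$, where $K_i$ is the Jacobian of $f_i$ at $y_i^*$. The laws (4) realize this derivative for arbitrary $K_i$.

Near $\mathcal O$ the group $SE(d)$ acts freely, properly and isometrically. So (1) descends to the quotient manifold, where $\mathcal O$ is an equilibrium with tangent space $X/T$. The vector field $(v(p_i))_i$ is tangent to the group orbits, and subtracting it from (1) does not change the quotient system. After this subtraction $p^*$ is an equilibrium with Jacobian $J$, and $\mathcal O$ is still invariant. Thus $JT\subseteq T$, and $J$ induces the linearization of the quotient system. Taking $K_i=0$ gives $AT\subseteq T$. An equilibrium of a smooth system is exponentially stable if and only if its linearization is Hurwitz, and the decay rate follows from the linearization as well (Khalil, 2002, Chapter 4). ∎

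**Lemma 2.** *If the formation is stabilizable, then for every $U\subseteq\mathcal V$ the equations*
$$s_i(x)=0,\qquad (Ax+\xi)_i=0,\qquad i\in U, \tag{6}$$
*in the unknown $(x,\xi)\in X\times T$ have rank at least $d|U|$.*

*Proof.* A stabilizing $J$ is invertible on $X/T$, so $(x,\xi)\mapsto Jx+\xi$ maps onto $X$. Its $d|U|$ rows belonging to $U$ are therefore independent, and they are linear combinations of the rows of (6). ∎

**Remark 1.** Lemma 2 still holds if the agents have rotation-invariant internal states with smooth time-invariant dynamics, provided that exponential stability is required of the shape together with constant values of these states. Indeed, the rows belonging to $U$ and to its internal states are independent. Deleting the columns of those states leaves rank at least $d|U|$, and what remains consists of combinations of (6).

### 3.2 Signalling through a common translation

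Fix a real unit vector $w$ with $w^\top z_{ij}\ne0$ for all $i\neq j$, and put $\Pi=I-ww^\top$. Let $w^j\in X$ have $w$ in slot $j$ and zeros elsewhere. Then $\mathbf w=\sum_jw^j$ belongs to $T$.

For $\lambda\in\mathbb C$ and $U\subseteq\mathcal V$, let $\rho_\lambda(U)$ be the rank of the equations
$$s_i(x)=0,\qquad \Pi(\lambda x-Ax-\xi)_i=0,\qquad i\in U, \tag{7}$$
in the complex unknown $(x,\xi)\in X\times T$. These equations always hold on the $(D+1)$-dimensional space
$$\mathcal Z_\lambda=\{(x,\xi):\ x\in T,\ \xi\in\lambda x-Ax+\mathbb C\mathbf w\}.$$

For gains $K=(K_i)$, let $L(\lambda,K)$ be the $dn\times(dn+D)$ matrix of
$$(x,\xi)\longmapsto\big(\Pi(\lambda x-Ax-\xi)_i-K_is_i(x)\big)_{i\in\mathcal V}.$$
Its kernel contains $\mathcal Z_\lambda$, so its rank is at most $dn-1$. Write
$$K_i=H_i+wc_i,\qquad H_i=\Pi K_i,\qquad c_i=w^\top K_i,\qquad \sigma_i(x)=c_is_i(x).$$
In an orthonormal basis containing $w$, block $i$ of $L$ consists of the row $-\sigma_i$ and of $d-1$ rows that do not involve $c_i$.

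Suppose that $\mathbb G$ is connected. Take a spanning tree with root $r$ and parent map $\pi$. Its *tree gains* have all $H_i=0$, $c_r=0$, and
$$\sigma_i(x)=\frac{z_{i\pi(i)}^\top(x_i-x_{\pi(i)})}{z_{i\pi(i)}^\top w},\qquad i\ne r.$$
This expression is of the form $c_is_i(x)$ because $z^\top\omega z=0$ for skew-symmetric $\omega$. When parents are listed before their children, the matrix
$$M=[\sigma_i(w^j)]_{i,j\ne r}$$
is triangular with unit diagonal. Now omit the row $-\sigma_r$ from $L$ and restrict the unknowns to $\xi=0$, $w^\top x_r=0$. For the tree gains, the resulting minor of order $dn-1$ is
$$\pm\lambda^{(d-1)n}+\text{terms of lower degree}, \tag{8}$$
and the lower terms vanish if $A=0$.

**Proposition 3.** *Suppose that $\mathbb G$ is connected and that*
$$\rho_\lambda(U)\ge d|U|-1\qquad\text{for all }\lambda\in\mathbb C\text{ and }U\subseteq\mathcal V. \tag{9}$$
*Then the formation is stabilizable at every rate.*

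*Proof.* **Step 1: for each $\lambda$, some complex $K$ gives $\operatorname{rank}L(\lambda,K)=dn-1$.**

Rado's theorem (Rado, 1942) states that one can pick linearly independent vectors, one from each of the subspaces $E_1,\dots,E_m$, if $\dim\sum_{k\in I}E_k\ge|I|$ for every index set $I$. Suppose instead that these dimensions are at least $|I|-1$. Adjoining one common new direction to all the subspaces, and then projecting it away, gives vectors of rank at least $m-1$.

Apply this to the row spaces of (7) at the individual agents, each repeated $d$ times. By (9), we obtain $d$ rows per agent with total rank at least $dn-1$. The rows of agent $i$ have the form
$$B_i\Pi(\lambda x-Ax-\xi)_i-K_i's_i(x)$$
with a $d\times d$ matrix $B_i$. A small perturbation makes every $B_i$ invertible without lowering the rank. Take $K_i=B_i^{-1}K_i'$.

**Step 2: one real $K$ works for all $\lambda$.**

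Let $\mathcal B$ be the algebraic set of complex pairs $(\lambda,K)$ at which the rank is less than $dn-1$. By Step 1 it is a proper subset. Suppose that it has an irreducible component $\mathcal H=\{h=0\}$ of codimension one, with $h$ irreducible. Then $h$ divides every minor of order $dn-1$. For each root $r$, the minor in (8) is a nonzero polynomial in $(\lambda,K)$ that does not involve $c_r$. Hence $h$ involves none of the $c_r$, and $\mathcal H$ is invariant under arbitrary changes of them.

The substitutions $H_i\mapsto H_i+uc_i$, with $w^\top u=0$, are row operations on $L$. They preserve $\mathcal B$, and since they form a connected group they preserve each of its irreducible components. Combined with arbitrary changes of $c_i$, they generate every change of $K_i$. Thus $\mathcal H$ contains all pairs $(\lambda_0,K)$ for some $\lambda_0$, which contradicts Step 1.

So $\mathcal B$ has codimension at least two, and its projection to the space of gains lies in a proper algebraic subset. The real gains outside that subset are dense. Choose such gains close to tree gains with root $1$. Then
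$$\ker L(\lambda,K)=\mathcal Z_\lambda\qquad\text{for all }\lambda\in\mathbb C, \tag{10}$$
and all eigenvalues of $M=[\sigma_i(w^j)]_{i,j\ne1}$ have positive real part. From now on $H_i$, $c_i$ and $\sigma_i$ refer to these gains.

**Step 3: an observable reduced system.**

Define $(J_0x)_i=(Ax)_i+H_is_i(x)$ and
$$Z=\{x\in X:\ \sigma_i(x)=0\text{ for all }i\ne1\}\supseteq T.$$
Since $M$ is invertible, $X=Z\oplus\operatorname{span}\{w^i:i\ne1\}$. Let $P$ be the corresponding projection onto $Z$. Then $PJ_0$ acts on $Z/T$, and we claim that this action is observable from $\sigma_1$.

Let a complex $x\in Z$ satisfy $\sigma_1(x)=0$ and $\lambda x-PJ_0x=\xi\in T$. Then $\lambda x-J_0x-\xi$ is a combination of the $w^i$, so $L(\lambda,K)(x,\xi)=0$. By (10), $x\in T$. The Hautus test proves the claim.

Given $\gamma>0$, pole placement now provides a real $\ell=(\ell_i)\in Z$ such that $PJ_0+\ell\sigma_1$ has its spectrum on $Z/T$ in $\operatorname{Re}\lambda<-\gamma$.

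**Step 4: a distributed realization.**

The term $\ell\sigma_1$ would require every agent to know a measurement of agent $1$. We reproduce its effect with the gains
$$\widehat K_1=H_1+\varepsilon^{-1}(w+\varepsilon\ell_1)c_1,\qquad \widehat K_i=H_i-\kappa(w+\varepsilon\ell_i)c_i\quad(i\ne1).$$
Let $g^i\in X$ have $w+\varepsilon\ell_i$ in slot $i$ and zeros elsewhere. The matrix (5) for these gains is
$$J=J_0+\varepsilon^{-1}g^1\sigma_1-\kappa\sum_{i\ne1}g^i\sigma_i .$$

For small $\varepsilon>0$, the eigenvalues of $M_\varepsilon=[\sigma_i(g^j)]_{i,j\ne1}$ have positive real part. Hence the projection $P_\varepsilon$ onto $Z$ along $W_\varepsilon=\operatorname{span}\{g^i:i\ne1\}$ exists, and $P_\varepsilon\to P$ as $\varepsilon\to0$. Since $\sum_ig^i=\mathbf w+\varepsilon\ell$ lies in $Z$,
$$P_\varepsilon(\varepsilon^{-1}g^1)=\varepsilon^{-1}\mathbf w+\ell\equiv\ell\pmod T .$$
In the splitting $X/T=(Z/T)\oplus W_\varepsilon$ we therefore have
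$$J=\begin{bmatrix}P_\varepsilon J_0+\ell\sigma_1&J_{12}\\ J_{21}&J_{22}-\kappa M_\varepsilon\end{bmatrix},$$
where $J_{12},J_{21},J_{22}$ do not depend on $\kappa$.

Fix $\varepsilon$ so small that the upper left block has its spectrum in $\operatorname{Re}\lambda<-\gamma$, and let $\kappa\to\infty$. Then $n-1$ eigenvalues of $J$, divided by $\kappa$, tend to those of $-M_\varepsilon$. The remaining eigenvalues tend to those of the upper left block (Kokotović et al., 1986, Chapter 2). For large $\kappa$ the whole spectrum lies in $\operatorname{Re}\lambda<-\gamma$, and Lemma 1 completes the proof. ∎

**Remark 2.** Step 4 has a mechanical reading. Agent $1$ moves along $w$ at a speed proportional to its signal, and the stiff loops make the team follow. The common translation does not affect the shape, but each agent finds the signal in its own control effort and adds the correction $\ell_i$.

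### 3.3 Controlling formations at rest

Say that agent $i$ *sees* the distances between the members of $\mathcal N_i\cup\{i\}$. Let $\operatorname{rk}(U)$ be the rank of the differentials at $p^*$ of all distances seen by the agents in $U$. Complete frameworks in general position are infinitesimally rigid. Hence $\operatorname{rk}(U)$ is also the rank of the equations $s_i(x)=0$, $i\in U$.

**Theorem 4.** *Let $d\ge2$ and $v\equiv0$. Let $p^*$ be in general position, and let every agent have at least $d-1$ neighbors. The formation is stabilizable if and only if*
$$\operatorname{rk}(U)\ge d|U|-\frac{d(d+1)}2\qquad\text{for every }U\subseteq\mathcal V. \tag{11}$$
*In that case it is stabilizable at every rate.*

*Proof.* Here $A=0$, so (6) has rank at most $\operatorname{rk}(U)+D$. Lemma 2 gives necessity.

Assume (11). The case $U=\mathcal V$ implies that $\mathbb G$ is connected, since otherwise one could translate a single connected component without changing any distance that is seen. We verify (9) for nonempty $U$.

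For $\lambda\ne0$, the tree gains give $\operatorname{rank}L=dn-1$ by (8). The rows of $L$ belonging to $U$ then have rank at least $d|U|-1$, and they are combinations of (7).

For $\lambda=0$, equations (7) split into $s_i(x)=0$ and $\xi_i\in\mathbb Cw$. Write $\xi_i=\tau_iw$ for $i\in U$. Since $z_{ij}^\top(\xi_j-\xi_i)=0$ and $z_{ij}^\top w\ne0$, all the $\tau_i$ are equal. Consequently
$$\rho_0(U)=\operatorname{rk}(U)+\dim T|_U-1,$$
where $T|_U$ is the restriction of $T$ to the slots in $U$. If $|U|\ge d$, then $\dim T|_U=D$ and (11) gives (9). If $|U|<d$, then $\dim T|_U=d|U|-\binom{|U|}2$, while a single agent already gives $\operatorname{rk}(U)\ge\binom d2$. So (9) holds again, and Proposition 3 applies. ∎

**Corollary 5.** *On a connected graph, a planar target in general position is stabilizable at rest if and only if $\beta\le3$.*

*Proof.* Let $U$ consist of the non-cut vertices of the end blocks. The equations $s_i(x)=0$, $i\in U$, leave $x$ free outside $U$ and allow each end block to turn about its cut vertex. Thus $\operatorname{rk}(U)\le2|U|-\beta$, and (11) requires $\beta\le3$.

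Conversely, planar rigid fields that agree at two points coincide. So if $s_i(x)=0$ on $U$, then $x$ is rigid on $C\cup\partial C$ for each component $C$ of $U$. This gives $\operatorname{rk}(\mathcal V)=2n-3$. For $U\ne\mathcal V$, the solutions that vanish outside $U$ form a space of dimension at most $\beta_U$. By (3), $\operatorname{rk}(U)\ge2|U|-\beta_U\ge2|U|-3$. ∎

**Remark 3.** The case $U=\mathcal V$ of (11) is the infinitesimal weak rigidity of Jing et al. (2018). Every connected planar framework in general position has this property. Corollary 5 shows that it does not suffice for stabilization by local laws: a daisy chain works, but a tree with four leaves does not.

## 4. Controlling moving formations in space

Now let $d=3$ and $v\not\equiv0$. We identify skew-symmetric matrices with vectors, so that $v(q)=\Omega\times q+v_0$.

### 4.1 How the motion locks the hinges

We use three conditions on the target. The first two are:

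- **(G1)** The target is in general position. If $\Omega\ne0$, then $\Omega\times v_i\ne0$ for all $i$.
- **(G2)** For all distinct $i,j,k$, we have $v_j\cdot(z_{ij}\times z_{ik})\ne0$.

Condition (G2) says that no agent moves parallel to a triangle of which it is a corner.

Let $\Gamma=(i_0,\dots,i_m)$ be a path with $m\ge1$, or a cycle with $i_m=i_0$. Put $\theta_1=1$, and for $1\le k<m$ put
$$\nu_k=z_{i_ki_{k-1}}\times z_{i_ki_{k+1}},\qquad \theta_{k+1}=\theta_k\,\frac{\nu_k\cdot v_{i_{k-1}}}{\nu_k\cdot v_{i_{k+1}}}.$$
Define the rigid field
$$\Theta_\Gamma(q)=\sum_{k=1}^m\theta_k\,z_{i_{k-1}i_k}\times(q-p^*_{i_k}).$$
The third condition is:

- **(G3)** For every cycle, $\Theta_\Gamma\not\equiv0$. For every path and every agent $b$ off it, $\Theta_\Gamma(p_b^*)\ne0$. If $a\ne b$ is also off the path, then $z_{ab}\cdot\Theta_\Gamma(p_b^*)\ne0$.

**Lemma 6.** *Conditions (G1)–(G3) hold for generic $p^*$.*

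*Proof.* They require finitely many rational functions of $p^*$ to be nonzero, so it suffices to show that none vanishes identically. This is immediate for (G1). For (G2), choose $p_j^*$ with $v_j\ne0$ and then choose the other two points freely.

For (G3), take $q_0$ with $v(q_0)\ne0$. Put $p_i^*=q_0+\delta\bar p_i$, with $\bar p$ generic, and let $\delta\to0$. All $v_i$ tend to $v(q_0)$, so all $\theta_k$ tend to $1$. Therefore
$$\delta^{-2}\Theta_\Gamma(q_0+\delta\bar q)\longrightarrow(\bar p_{i_m}-\bar p_{i_0})\times\bar q+\sum_{k=1}^m\bar p_{i_{k-1}}\times\bar p_{i_k}.$$
For a cycle the limit is twice its vector area, which is generically nonzero. For a path it is a nonconstant function of $\bar q$. It is thus nonzero at a generic $\bar p_b$, and its value there is not orthogonal to $\bar p_b-\bar p_a$ for generic $\bar p_a$. ∎

Assume now that every agent has at least two neighbors. For a solution of (7), abbreviate $\omega_i=\omega_i(x)$ and let $\psi$ be the angular part of $\xi$. The second equation in (7) says that
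$$\lambda x_i+\Omega\times x_i-\omega_i\times v_i-\xi_i=\tau_iw,\qquad i\in U, \tag{12}$$
for some scalars $\tau_i$.

**Lemma 7.** *Assume (G1)–(G3). Let $(x,\xi)$ solve (7), and let $C$ be a component of $U$. Then $\tau_i$ is constant on $C$. Suppose further that $C$ contains a cycle or that $x$ vanishes on $\partial C$. Then $x$ agrees with a single rigid field on $C\cup\partial C$.*

*Proof.* For $i\in C$, the field $\eta_i(q)=x_i+\omega_i\times(q-p_i^*)$ agrees with $x$ on $\mathcal N_i\cup\{i\}$. If $i,j\in C$ are adjacent, then $\eta_i$ and $\eta_j$ agree at $p_i^*$ and at $p_j^*$. They differ by a rotation about the link, which acts as a hinge:
$$\omega_j-\omega_i=\phi_{ij}z_{ij},\qquad \eta_j(q)-\eta_i(q)=\phi_{ij}\,z_{ij}\times(q-p_j^*),\qquad \phi_{ij}=\phi_{ji}.$$

Subtract (12) at $i$ from (12) at $j$. Use $x_j-x_i=\omega_i\times z_{ij}$, the relation $v_j-v_i=\Omega\times z_{ij}$, and the identity
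$$\Omega\times(\omega\times z)-\omega\times(\Omega\times z)=(\Omega\times\omega)\times z. \tag{13}$$
With $\mu_i=\lambda\omega_i+\Omega\times\omega_i-\psi$, the result is
$$(\mu_i+\phi_{ij}v_j)\times z_{ij}=(\tau_j-\tau_i)w.$$
The dot product with $z_{ij}$ gives $\tau_i=\tau_j$. This proves the first assertion and leaves
$$(\mu_i+\phi_{ij}v_j)\times z_{ij}=0. \tag{14}$$

Let $j,k\in C$ be distinct neighbors of $i$, and put $\nu=z_{ij}\times z_{ik}$. By (14), both $\mu_i+\phi_{ij}v_j$ and $\mu_i+\phi_{ik}v_k$ are orthogonal to $\nu$. Hence
$$\phi_{ij}\,\nu\cdot v_j=\phi_{ik}\,\nu\cdot v_k. \tag{15}$$
By (G2) and the connectedness of $C$, if one $\phi_{ij}$ vanishes then all of them do. Moreover, along any path or cycle $\Gamma$ in $C$, equation (15) gives $\phi_{i_{k-1}i_k}=\phi_{i_0i_1}\theta_k$. Summing the hinge rotations along $\Gamma$ gives
$$\eta_{i_m}-\eta_{i_0}=\phi_{i_0i_1}\Theta_\Gamma. \tag{16}$$

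If $C$ contains a cycle, then (16) and (G3) force $\phi_{i_0i_1}=0$. If $C$ is a single agent, there is nothing to prove.

In the remaining case $C$ is a tree and $x$ vanishes on $\partial C$. Let $\Gamma$ join two leaves of this tree. They have neighbors $a,b\in\partial C$, because all degrees in $\mathbb G$ are at least two. Thus $\eta_{i_0}(p_a^*)=0$ and $\eta_{i_m}(p_b^*)=0$.

- If $a=b$, then (16) gives $\phi_{i_0i_1}\Theta_\Gamma(p_b^*)=0$.
- If $a\ne b$, then $z_{ab}\cdot\eta_{i_0}(p_b^*)=0$ because $\eta_{i_0}$ is rigid. So (16) gives $\phi_{i_0i_1}\,z_{ab}\cdot\Theta_\Gamma(p_b^*)=0$.

Either way, (G3) forces $\phi_{i_0i_1}=0$. All $\phi_{ij}$ therefore vanish, and the fields $\eta_i$ coincide. ∎

### 4.2 The graphs that can hold a moving shape

**Theorem 8.** *Let $v(q)=\Omega\times q+v_0$ be a nonzero rigid field in $\mathbb R^3$. Let $p^*$ be generic, in the sense that (G1)–(G3) hold.*

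*(a) If $\Omega\ne0$, the formation is stabilizable if and only if $\mathbb G$ is connected and every agent has at least two neighbors.*

*(b) If $\Omega=0$, the formation is stabilizable if and only if $\mathbb G$ is connected, every agent has at least two neighbors, and $\mathbb G$ has at most four end blocks.*

*Whenever the formation is stabilizable, it is stabilizable at every rate by laws of the form (4).*

*Proof.* **Necessity.** Suppose that $\mathbb G$ is disconnected. Shift one connected component slightly along $\Omega$, or in any direction if $\Omega=0$. The shift commutes with the prescribed motion, so the team then moves rigidly with the wrong shape forever.

If agent $i$ has a single neighbor $j$, then all rotations about $z_{ij}$ fix $y_i^*$. By (2), $v_i$ is parallel to $z_{ij}$, contrary to (G2).

Finally, let $\Omega=0$, so that $(Ax)_i=\omega_i(x)\times v_0$. Suppose that $\beta>0$, and let $U$ consist of the non-cut vertices of the end blocks. We exhibit solutions of (6).

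- Take $\xi=0$ and choose $x$ freely outside $U$. On an end block with cut vertex $a$, put $x_i=x_a+\alpha\,v_0\times z_{ai}$, with one free scalar $\alpha$ per block. This gives $3(n-|U|)+\beta$ dimensions.
- Take $x\in T$ and $\xi=-Ax$. Then $\xi$ ranges over the translations orthogonal to $v_0$, which gives two more dimensions.

By Lemma 2, the solution space has dimension at most $3(n-|U|)+6$. Hence $\beta\le4$.

**Sufficiency.** Choose a real unit vector $w$ with $w\cdot z_{ij}\ne0$ and $w\cdot v_i\ne0$ for all $i\ne j$. We also require $w$ to avoid finitely many proper algebraic cones, specified below, which depend only on $p^*$ and $v$. Such a vector exists. We verify (9).

Let $U=\mathcal V$. The graph contains a cycle, so Lemma 7 shows that $x\in T$ and that $\tau_i$ is constant. The solution space of (7) is therefore $\mathcal Z_\lambda$, and $\rho_\lambda(\mathcal V)=3n-1$.

Now let $\emptyset\ne U\ne\mathcal V$. Let $S$ be the space of solutions of (7) with $x=0$ outside $U$. Restricting the unknowns cannot raise the rank, so
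$$\rho_\lambda(U)\ge3|U|+6-\dim S.$$
It suffices to prove that $\dim S\le7$. Let $S_0\subseteq S$ be the subspace on which $\xi=0$, so that $\dim S\le6+\dim S_0$.

Take $(x,0)\in S_0$, a component $C$ of $U$, and an agent $a\in\partial C$. By Lemma 7, there is one vector $\omega$ such that $x_i=\omega\times z_{ai}$ on $C\cup\partial C$. Using (13), equation (12) becomes
$$\mu\times z_{ai}-\omega\times v_a=\tau w\quad(i\in C),\qquad \mu=\lambda\omega+\Omega\times\omega. \tag{17}$$

*Case 1: $\partial C$ contains a second agent $b$.* Then $\omega=\alpha z_{ab}$ for a scalar $\alpha$. Fix $i\in C$. The left side of (17) is $\alpha(\lambda u+u')$, where
$$u=z_{ab}\times z_{ai},\qquad u'=(\Omega\times z_{ab})\times z_{ai}-z_{ab}\times v_a.$$
We require $w$ to lie outside the span of these two real vectors. Then $\tau=0$. Since $z_{ai}\cdot u=0$ and, by (G2), $z_{ai}\cdot u'\ne0$, it follows that $\alpha=0$.

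*Case 2: $\partial C=\{a\}$.* The degree condition gives two adjacent agents $i,j\in C$. Subtracting their equations (17) gives $\mu\times z_{ij}=0$.

Suppose that $\mu\ne0$, and rescale the solution so that $\mu=z_{ij}$. Then
$$\tau w=z_{ij}\times z_{ai}-\omega\times v_a.$$
The dot product with $v_a$, together with (G2), shows that $\tau\neq0$. The map $\omega\mapsto\lambda\omega+\Omega\times\omega$ is invertible except at three or fewer values of $\lambda$, and at those values it either has rank two or is zero. So, as $\lambda$ ranges over $\mathbb C$, the solutions of $\lambda\omega+\Omega\times\omega=z_{ij}$ lie on finitely many algebraic curves. This confines $w$ to an algebraic cone of dimension at most two, which we require $w$ to avoid.

Therefore $\mu=0$. The dot product of (17) with $v_a$ now gives $\tau=0$, and hence $\omega=\alpha v_a$ for a scalar $\alpha$. The equation $\mu=0$ reads
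$$\alpha(\lambda v_a+\Omega\times v_a)=0.$$
The vectors $v_a\ne0$ and $\Omega\times v_a$ are real and orthogonal. By (G1), $\alpha=0$ unless both $\lambda=0$ and $\Omega=0$.

The two cases show that $S_0=0$, and thus $\dim S\le6$, unless $\lambda=0$ and $\Omega=0$. In that remaining situation they show that $\dim S_0\le\beta_U$. If $\beta_U\le1$, then $\dim S\le7$.

If $\beta_U\ge2$, two pendant components contain two disjoint links, and these are not parallel by (G1). For any $(x,\xi)\in S$, Lemma 7 gives $\phi_{ij}=0$, so (14) reads $\psi\times z_{ij}=0$ on both links. Hence $\psi=0$ and $\xi$ is a translation. By (3),
$$\dim S\le3+\beta_U\le3+\beta\le7.$$

This proves (9), and Proposition 3 gives the result. ∎

**Remark 4.** Conditions (G1)–(G3) do not change when $v$ is multiplied by a nonzero constant. The theorem therefore applies to arbitrarily slow motions of the same target. The gains and the region of attraction depend on the speed and on the rate requested.

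### 4.3 The number of links

**Corollary 9.** *Consider a generic target in $\mathbb R^3$.*

*(a) For any prescribed nonzero rigid motion, the least number of links that permits stabilization is $n$. The closed daisy chain attains it.*

*(b) At rest, the least number of links that permits stabilization among graphs of minimum degree at least two is $\lceil6(n-1)/5\rceil$. The closed daisy chain works if and only if $n\le6$.*

*Proof.* Part (a) is immediate from Theorem 8.

For (b) we use the body-and-hinge count for molecular frameworks (see Katoh and Tanigawa, 2011). The solutions of $s_i(x)=0$, $i\in\mathcal V$, correspond bijectively to families of rigid fields $(\eta_i)$ in which adjacent fields differ by a rotation about their link. There are $6n$ unknowns and five equations per link. Condition (11) for $U=\mathcal V$ thus requires $6n-5|\mathcal E|\le6$.

To attain this bound, start with a cycle on $\min\{n,6\}$ agents. Repeatedly add a path with five new interior agents, allowing the last path to have fewer. Attach the first path to two nonadjacent agents of the cycle. Attach each later path to the second and fourth interior agents of the preceding path. The resulting graph has $n-1+\lceil(n-1)/5\rceil$ links. Its degrees are two or three, and no two agents of degree three are adjacent.

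On a cycle with at most five agents, all distances are seen. On a hexagon, the distances seen form an octahedron, which is generically infinitesimally rigid (Gluck, 1975). Equivalently, the rotations about the six sides of a generic hexagon are linearly independent. The same then holds for a generic path with at most six links, since the hexagon and its subpaths are special positions of such paths. Each added path joins two agents whose fields already coincide, so its hinge rotations sum to zero and must all vanish. By induction, $\operatorname{rk}(\mathcal V)=3n-6$.

Finally, assign the length of each link to an endpoint of degree two. Assign the distance between any two neighbors of an agent to that agent. Every distance that is seen is now assigned to an agent that sees it, and each agent receives at most three. Hence
$$\operatorname{rk}(U)\ge\operatorname{rk}(\mathcal V)-3|\mathcal V\setminus U|=3|U|-6,$$
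and Theorem 4 applies. ∎

## 5. Examples

The following examples are exact consequences of the theorems, for generic targets in $\mathbb R^3$.

Take a closed daisy chain of $n\ge7$ agents. Its agents see $2n$ distances, so at least $n-6$ deformations are invisible to the whole team. No local law stabilizes the shape at rest. Once any nonzero rigid motion is prescribed, laws of the form (4) stabilize it at any chosen rate. For $n=20$ this takes $20$ links, where a rigid distance graph takes $54$.

Next, let $k\ge2$ triangles share a single agent. This agent sees the entire shape, so no information is missing. Nevertheless, the three regimes differ.

- With nonzero angular velocity, every $k$ is stabilizable.
- In pure translation there are $k$ end blocks, so the condition is $k\le4$.
- At rest, the $2k$ outer agents see only $3k$ distances, so (11) requires $k\le2$. For $k=2$, any three outer agents see six independent distances, and (11) holds for every set.

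## 6. Conclusions

We have characterized the undirected graphs on which smooth, memoryless, frame-independent laws stabilize a generic moving shape in space, locally and exponentially. Connectivity and two neighbors per agent are necessary and sufficient when the angular velocity is nonzero. Pure translation adds a limit of four end blocks. At rest, for minimum degree at least $d-1$, the exact condition is a rank inequality for every set of agents. The closed daisy chain proposed for planar polygons is thus a sparsest possible architecture for generic moving formations in space.

The results have limits. The design is centralized and uses high gains, and we give no bound on their size or on the region of attraction. The scale of the shape is fixed at design time. We have not treated directed sensing, or spatial formations at rest in which some agent has a single neighbor.

## References

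Anderson, B.D.O. and Clements, D.J. (1981). Algebraic characterization of fixed modes in decentralized control. *Automatica*, 17(5), 703–712.

Corfmat, J.P. and Morse, A.S. (1976). Decentralized control of linear multivariable systems. *Automatica*, 12(5), 479–495.

Garcia de Marina, H., Jayawardhana, B., and Cao, M. (2016). Distributed rotational and translational maneuvering of rigid formations and their applications. *IEEE Transactions on Robotics*, 32(3), 684–697.

Garcia de Marina, H., Jayawardhana, B., and Cao, M. (2017). Distributed algorithm for controlling scale-free polygonal formations. *IFAC-PapersOnLine*, 50(1), 1760–1765.

Garcia de Marina, H., Sun, Z., and Mou, S. (2018). On the stability and applications of distance-based flexible formations. arXiv:1808.04594.

Gluck, H. (1975). Almost all simply connected closed surfaces are rigid. In *Geometric Topology*, Lecture Notes in Mathematics 438, 225–239. Springer.

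Jing, G., Zhang, G., Lee, H.W.J., and Wang, L. (2018). Weak rigidity theory and its application to formation stabilization. arXiv:1804.02795.

Katoh, N. and Tanigawa, S. (2011). A proof of the molecular conjecture. *Discrete & Computational Geometry*, 45, 647–700.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd edition. Prentice Hall.

Kobayashi, H., Hanafusa, H., and Yoshikawa, T. (1978). Controllability under decentralized information structure. *IEEE Transactions on Automatic Control*, 23(2), 182–188.

Kokotović, P., Khalil, H.K., and O'Reilly, J. (1986). *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press.

Krick, L., Broucke, M.E., and Francis, B.A. (2009). Stabilisation of infinitesimally rigid formations of multi-robot networks. *International Journal of Control*, 82, 423–439.

Lin, Z., Wang, L., Chen, Z., Fu, M., and Han, Z. (2016). Necessary and sufficient graphical conditions for affine formation control. *IEEE Transactions on Automatic Control*, 61(10), 2877–2891.

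Lin, Z., Wang, L., Han, Z., and Fu, M. (2014). Distributed formation control of multi-agent systems using complex Laplacian. *IEEE Transactions on Automatic Control*, 59(7), 1765–1777.

Oh, K.K., Park, M.C., and Ahn, H.S. (2015). A survey of multi-agent formation control. *Automatica*, 53, 424–440.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13, 83–89.

Theran, L., Zelazo, D., Dewar, S., and Schulze, B. (2026). Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing. arXiv:2609.13423.

Wang, S.H. and Davison, E.J. (1973). On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18(5), 473–478.

Zhao, J., Wu, Y., and García de Marina, H. (2026). Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595.
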